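# Learning Flows with Fractional Belief Propagation: the Exact Parameter is $-\zeta(1+d/2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of two snapshots of $n$ identical particles, advected and diffusing in $d$ dimensions, is the permanent of a Gaussian kernel matrix. It has been proposed to learn the flow by maximizing the Belief Propagation (BP) approximation of this permanent, or its fractional (FBP) version with a parameter $\gamma\in[-1,1]$. For periodic incompressible flows at high particle density, we compute the permanent and all of its fractional approximations to the order at which they depend on the flow. Every $\gamma\in[-1,1]$ turns out to give an inconsistent estimator. BP overestimates the diffusion tensor by universal factors, about $1.92$, $1.37$ and $1.19$ in dimensions one, two and three. It remains inconsistent at every sufficiently large fixed density, however many particles are observed. Exactly one value of the parameter repairs this, namely $\gamma=-\zeta(1+d/2)$. At this value FBP reproduces the whole log-likelihood surface, up to a known constant and an error of lower order, and it can be evaluated by two convex programs. We also determine the asymptotics of the special value $\gamma_*$ of Chertkov and Yedidia.

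**Keywords:** Permanent, Belief Propagation, Loop Corrections, Monomer-Dimer Model, Particle Tracking

## 1. Introduction

Suppose that many indistinguishable particles are carried by a fluid and photographed twice. If they are dense, individual trajectories cannot be recovered, but the two images still carry information about advection and diffusion. The likelihood of these parameters is a sum over all matchings between the images, that is, a permanent. Chertkov et al. (2008, 2010) proposed maximizing its BP approximation. Chertkov and Yedidia (2013) embedded BP in a family of fractional approximations, and showed that each matrix has a special parameter $\gamma_*\in[-1,0]$ at which the approximation is exact. They asked for a theory of the $\gamma$-dependence in random ensembles, and for its use in learning flows. This paper supplies both at high density. Three lines of earlier work bear on the problem.

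The first concerns worst-case guarantees. BP is a convex problem (Vontobel, 2013), and it bounds the permanent from below (Gurvits, 2011). Anari and Rezaei (2019) proved that it loses at most a factor $2^{n/2}$, and that $\gamma_*\le-1/2$. Deterministic polynomial-time algorithms now achieve factors $(1+\varepsilon)^n$ (Dong and Jain, 2026) and $e^{o(n)}$ (Kudria et al., 2026), and there is a randomized approximation scheme (Jerrum et al., 2004). These results do not locate the maximum of the BP likelihood. At density $\rho$, the log-likelihood varies with the parameters only on the scale $n/\rho$.

The second concerns asymptotic formulas. McCullagh (2014) approximated the permanent of a doubly stochastic matrix by a determinant. Harchaoui et al. (2020) analyzed permanents of a fixed kernel sampled at random points. These works suggest the shape of our answer, a quadratic form plus a log-determinant. They require entries of order $1/n$ and a spectral gap. In the flow problem each particle interacts with a vanishing fraction of the others, and the gap tends to zero.

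The third concerns tracking itself. Chertkov et al. (2010) supported BP by the cavity solution of a model with independent distances, and by simulations with a few hundred particles. They found BP more accurate in three dimensions than in two, and poor in one, and they left the loop corrections for future study. Chertkov and Yedidia (2013) observed that $\gamma_*$ depends mainly on the trial diffusivity, but could not decide whether it concentrates. Fan et al. (2026) study the locality of the exact posterior in a related model.

Our contribution is to sum the loop corrections. At high density, loops through $k$ particles of each image contribute $Nk^{-d/2}/(2k)$ to the log-permanent, for an explicit $N$. The total is $\zeta(1+d/2)N/2$, the same series as in the cycle expansion of the ideal Bose gas (Feynman, 1953). The fractional free energy sees only the term $k=1$, and multiplies it by $-\gamma$. Hence a single value of $\gamma$, depending only on the dimension, restores all the missing loops for every trial flow at once. It lies outside the interval considered before.

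Section 2 defines the ensemble, and Section 3 states the main theorem and derives its consequences. Section 4 gives two deterministic results on matchings, proved in Appendices A and B. Section 5 proves the main theorem, using the estimates of Appendices C and D. Section 6 concludes.

## 2. Technical Introduction

### 2.1 The Flow Ensemble

Let $\mathbb T=\mathbb R^d/(L\mathbb Z)^d$ have volume $V=L^d$, and let $\rho=n/V$. Write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and $\bar\varphi_\Sigma$ for its periodization. The diffusion length is of order one, so a particle has on the order of $\rho$ plausible partners.

**Definition 1 (Flow ensemble).** Fix a compact set $\Theta$ in a Euclidean space, a compact set $\mathcal S$ of positive definite $d\times d$ matrices, true parameters $(\lambda_*,\Sigma_*)\in\Theta\times\mathcal S$, and a constant $C_0$. For each $n$, let $\Phi_\lambda$, $\lambda\in\Theta$, be measure-preserving maps of $\mathbb T$ such that
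$$\Phi_{\lambda_*}=\Phi_\lambda+h_\lambda,\qquad h_{\lambda_*}=0,\qquad \sup_x|h_\lambda(x)-h_{\lambda'}(x)|\le C_0|\lambda-\lambda'|,$$
where $h_\lambda:\mathbb T\to\mathbb R^d$. The first image consists of independent uniform points $x_1,\dots,x_n$. The second consists of $y_i=\Phi_{\lambda_*}(x_i)+W_i$, with independent $W_i\sim\mathcal N(0,\Sigma_*)$. For trial parameters $(\lambda,\Sigma)$, set
$$p_{ij}=\bar\varphi_\Sigma\big(y_j-\Phi_\lambda(x_i)\big).$$

The likelihood of the unlabeled images is proportional to $\operatorname{perm}(p)$. This is a periodic version of the $(\lambda_{\rm in},\lambda_{\rm out})$ ensemble of Chertkov and Yedidia.

By the *high-density limit* we mean any sequence with $\rho\to\infty$ and $V\ge\rho^{1/C_0}$ that satisfies one of two conditions:

- **(A)** The advection is known, so $\Theta=\{\lambda_*\}$. The volume may grow arbitrarily fast.
- **(B)** The advection is unknown, and $V\le\rho^{C_0}$.

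### 2.2 Fractional Approximations

**Definition 2 (Fractional permanent).** For real $\gamma$, let
$$\log Z^{(\gamma)}(p)=\max_\beta\sum_{i,j}\Big(\beta_{ij}\log\frac{p_{ij}}{\beta_{ij}}-\gamma(1-\beta_{ij})\log(1-\beta_{ij})\Big),$$
where $\beta$ ranges over the doubly stochastic matrices.

The case $\gamma=-1$ is BP, and $\gamma=0$ is Sinkhorn scaling. For $\gamma<-1$ the problem need not be convex, and we mean the global maximum.

## 3. Asymptotic Relations and Special Values of $\gamma$

### 3.1 The Permanent and Its Approximations

Put $\zeta_d=\zeta(1+d/2)$ and $U=h_\lambda(x_1)+W_1$. Define
$$N=V\varphi_{2\Sigma}(0),\qquad Q=V\sum_{k\ge1}\Big(\mathbb E\,\varphi_{(2k-1)\Sigma}(U)-\varphi_{2k\Sigma}(0)\Big).$$
The $k$-th term is $O(k^{-1-d/2})$, so both quantities are $O(V)$.

**Theorem 3 (Permanent of the flow ensemble).** *In the high-density limit,*
$$\log\operatorname{perm}(p)=n\log\rho-n+Q+\tfrac12\zeta_dN+o(V),\tag{1}$$
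$$\log Z^{(\gamma)}(p)=n\log\rho+\gamma n+Q-\tfrac12\gamma N+o(V).\tag{2}$$
*The errors divided by $V$ tend to zero in probability, uniformly over $(\lambda,\Sigma)\in\Theta\times\mathcal S$ and over $\gamma$ in any bounded interval.*

The proof is in Section 5. Comparing (1) with (2) gives the following identities.

**Corollary 4 (Exact fractional parameter).** *With the same uniformity,*
$$\begin{aligned}\log\operatorname{perm}(p)&=\log Z^{(-\zeta_d)}(p)+(\zeta_d-1)n+o(V)\\&=\zeta_d\log Z^{(-1)}(p)-(\zeta_d-1)\log Z^{(0)}(p)+(\zeta_d-1)n+o(V).\end{aligned}\tag{3}$$

The second line requires only one BP computation and one Sinkhorn scaling, and both are convex problems.

### 3.2 The Special Value $\gamma_*$

**Corollary 5 (Limit of $\gamma_*$).** *If $\gamma_*\in[-1,0]$ satisfies $Z^{(\gamma_*)}(p)=\operatorname{perm}(p)$, then*
$$\rho\,(1+\gamma_*)\longrightarrow\frac{\zeta_d-1}{2\sqrt{\det(4\pi\Sigma)}}\quad\text{in probability.}$$

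*Proof.* Theorem 3 gives $(1+\gamma_*)n=(\zeta_d+\gamma_*)N/2+o(V)$. Hence $\gamma_*\to-1$. Substitute this on the right and divide by $V$. ∎

Thus $\gamma_*$ concentrates. To this order it depends on the trial diffusivity alone, as the experiments of Chertkov and Yedidia suggested.

### 3.3 Learning the Flow

Since $\gamma_*\to-1$, one might expect BP to learn correctly. However, $\gamma_*$ varies with $\Sigma$ by order $1/\rho$, and in (2) this variation is multiplied by $n$. Learning needs a different value.

For $\gamma\in[-\zeta_d,1]$, let $\kappa_d(\gamma)=1/(1-2\tau)$, where $\tau\in[0,1/2)$ solves
$$\sum_{k\ge1}(2k-1)\Big((k-\tau)^{-1-d/2}-k^{-1-d/2}\Big)=\zeta_d+\gamma.\tag{4}$$
The left side increases strictly in $\tau$ and vanishes at $\tau=0$. At $\tau=1/2$ it equals $\zeta_d+2\sum_k((k-\frac12)^{-d/2}-k^{-d/2})$, which is at least $\zeta_d+2^{d/2}$ by convexity and telescoping. So the solution exists and is unique. Moreover $\kappa_d(-\zeta_d)=1$, and $\kappa_d(\gamma)>1$ for $\gamma>-\zeta_d$.

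**Theorem 6 (What FBP learns).** *Let $(\hat\lambda,\hat\Sigma)$ maximize $Z^{(\gamma)}(p)$ over $\Theta\times\mathcal S$, and take the high-density limit.*

1. *If $\gamma\in[-\zeta_d,1]$ and $\kappa_d(\gamma)\Sigma_*\in\mathcal S$, then, in probability,*
$$\hat\Sigma\to\kappa_d(\gamma)\,\Sigma_*,\qquad \frac1V\int_{\mathbb T}|h_{\hat\lambda}|^2\to0.$$
2. *The maximizers of the permanent and of the second line of (3) satisfy these limits with factor $1$.*
3. *If $\Sigma_*$ is interior to $\mathcal S$, then $\gamma=-\zeta_d$ is the only real parameter for which $\hat\Sigma\to\Sigma_*$.*

*Proof.* By Theorem 3 it suffices to study the maxima of $(Q-\gamma N/2)/V$. We have
$$\mathbb E\varphi_{(2k-1)\Sigma}(U)=\mathbb E\varphi_{(2k-1)\Sigma+\Sigma_*}(h_\lambda(x_1)).$$
Each of these terms is largest when $h_\lambda=0$. The first loses at least a constant times $V^{-1}\int|h_\lambda|^2$, because $h_\lambda$ is bounded.

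Now take $h_\lambda=0$. Write $\Sigma=\Sigma_*^{1/2}S\Sigma_*^{1/2}$ and $\kappa=(\det S)^{1/d}$. Up to a positive constant factor, the objective is
$$\sum_{k\ge1}\Big(\det\big((2k-1)S+I\big)^{-1/2}-(2k\kappa)^{-d/2}\Big)-\frac\gamma2(2\kappa)^{-d/2}.$$
Minkowski's determinant inequality gives $\det((2k-1)S+I)\ge((2k-1)\kappa+1)^d$, with equality only for $S=\kappa I$.

Along $S=\kappa I$, put $\tau=(1-1/\kappa)/2$. The derivative in $\kappa$ is $\frac d2(2\kappa)^{-1-d/2}$ times the right side of (4) minus its left side. Hence $\kappa_d(\gamma)\Sigma_*$ is the unique maximizer. Continuity and compactness give part 1, and (3) gives part 2. For any $\gamma\ne-\zeta_d$ the derivative at $\kappa=1$ is nonzero, which gives part 3. ∎

Solving (4) numerically gives the following values.

| $d$ | Exact parameter $-\zeta_d$ | BP factor $\kappa_d(-1)$ |
|---|---|---|
| 1 | $-2.612$ | $1.92$ |
| 2 | $-\pi^2/6\approx-1.645$ | $1.37$ |
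| 3 | $-1.341$ | $1.19$ |

The ordering of the dimensions agrees with the simulations of Chertkov et al. (2010). Their systems were small and had free boundaries, so the numbers are not directly comparable.

Condition (A) places no upper bound on $V$. The bias therefore survives when the number of particles tends to infinity first.

**Corollary 7 (Inconsistency at fixed density).** *Assume that the advection is known, $\gamma\in[-1,1]$ and $\kappa_d(\gamma)\Sigma_*\in\mathcal S$. For every $\eta>0$ there is $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $n\ge\rho^2$,*
$$\mathbb P\big(\|\hat\Sigma-\kappa_d(\gamma)\Sigma_*\|\le\eta\big)\ge1-\eta.$$

*Proof.* A sequence of counterexamples with $\rho\to\infty$ would contradict Theorem 6. ∎

## 4. Exact and Approximate Relations for Matchings

The results of this section are deterministic. Consider a complete bipartite graph with at most $n$ rows and at most $n$ columns, with edge weights $w_{uv}\ge0$ and vertex weights $z_v\ge0$. Its monomer-dimer partition function is
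$$Z(w,z)=\sum_{\text{matchings }\mathcal M}\ \prod_{uv\in\mathcal M}w_{uv}\prod_{v\text{ unmatched}}z_v.$$
For square $w$, we have $Z(w,0)=\operatorname{perm}(w)$.

Write $|w|$ for the sum of the absolute values of the entries. Let $\mathrm{kl}(b\|a)=b\log(b/a)-b+a\ge0$, and let $\mathrm{KL}$ denote its sum over entries. The function $\mathrm{kl}$ is homogeneous and subadditive in the pair $(b,a)$, and
$$bg\le \mathrm{kl}(b\|a)+a(e^g-1)\qquad\text{for all real }g.\tag{5}$$

### 4.1 Excess Entropy

**Definition 8 (Excess entropy).** Let $\beta$ be doubly substochastic, with deficits $m_v=1-\sum_u\beta_{uv}$. Let $H(\beta)$ be the largest entropy of a random matching with edge marginals $\beta$. Set
$$D(\beta)=H(\beta)+\sum_{uv}\beta_{uv}\log\beta_{uv}+\sum_vm_v\log m_v+|\beta|.$$

Since $2|\beta|+|m|$ is the number of vertices, the Gibbs variational principle reads
$$\log Z(w,z)=|w|+|z|-\#\{\text{vertices}\}+\mathcal F(w,z),\tag{6}$$
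$$\mathcal F(w,z)=\max_\beta\big[D(\beta)-\mathrm{KL}(\beta\|w)-\mathrm{KL}(m\|z)\big].$$
The maximum is attained at the true edge marginals.

**Proposition 9 (Bounds on the excess entropy).**

*(a) $D(0)=0$, and $D$ is nondecreasing in every entry.*

*(b) Let $0\le\sigma\le\beta$. Let $\alpha\ge0$ have at most $k$ nonzero rows, and let each entry of $\alpha$ be at most $\varepsilon\le1$ times its column sum. Then*
$$D(\beta)-D(\beta-\sigma)\le\mathrm{KL}(\sigma\|\alpha)+k\varepsilon\big(2+\log(1/\varepsilon)\big).$$

*(c) $D(\beta/2)\le\sum_{\text{rows }u}\max_v\beta_{uv}$.*

The proof is in Appendix A. Part (b) will let us introduce unmatched vertices in a few places at negligible cost. This takes the place of a spectral gap.

### 4.2 Gaussian Expansion

Let $B$ be the symmetric weighted adjacency matrix of $w$, and put
$$\mathcal L(w)=\sum_{k\ge1}\frac{\operatorname{tr}(w^{\mathsf T}w)^k}{2k}.$$

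**Proposition 10 (Gaussian expansion).** *Let $\varepsilon$ be sufficiently small, and let $\ell\le\varepsilon^{-1/10}$ be a positive integer. Put $\xi=z+B\mathbf 1-\mathbf 1$. Suppose that*
$$w_{uv}\le\varepsilon^2,\qquad z_v\ge\varepsilon^5,\qquad|\xi_v|\le\varepsilon,\qquad (B^\ell\mathbf 1)_v\le\varepsilon^9$$
*for all $u,v$. Then the edge marginals are $w_{uv}(1+O(\ell\varepsilon))$, and*
$$\mathcal F(w,z)=\mathcal L(w)-\tfrac12\xi^{\mathsf T}(I+B)^{-1}\xi+O(n\ell^4\varepsilon^3).$$

The proof is in Appendix B. The last hypothesis implies that $B$ has spectral radius below one, so $I+B$ is positive definite.

## 5. Permanent Inequalities for the Flow Ensemble

### 5.1 Regularity of the Sample

Fix $(\lambda,\Sigma)$, and put
$$\delta=1/\rho,\qquad\Lambda=\log\rho,\qquad a=\delta p.$$
Place row $i$ at $X_i=\Phi_\lambda(x_i)$ and column $i$ at $Y_i=y_i=X_i+U_i$, where $U_i=h_\lambda(x_i)+W_i$. Both $X_i$ and $Y_i$ are uniform on $\mathbb T$.

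The constants $c,C$ and all error terms are uniform over compact sets of parameters. The notation $\tilde O$ hides a fixed power of $\Lambda$. *Overwhelming probability* means $1-O(\rho^{-r})$ for every $r$. Note that $a_{ij}\le C\delta$ always, and $a_{ij}\ge c\delta$ when $X_i$ and $Y_j$ are a bounded distance apart.

Theorem 3 is invariant under a change of the unit of length. After rescaling by $1+o(1)$, we may therefore assume that $L$ is a multiple of an integer $R\sim\Lambda^2$. Divide $\mathbb T$ into unit cubes, called cells. Define
$$E=V\sum_{k\ge1}\Big(\varphi_{2k\Sigma}(0)-\mathbb E\varphi_{(2k+1)\Sigma}(U)\Big)=V\,\mathbb E\varphi_\Sigma(U)-Q=O(V).$$

Appendix C classifies the cells, and the vertices in them, as *good* or *bad*. It also assigns a number $\theta_v$ to each vertex. Let $w$ be the restriction of $a$ to good vertices, with adjacency matrix $B$. For good $v$, put $\xi_v=\sum_ua_{uv}-1$.

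**Lemma 11 (Regularity).** *The following hold with overwhelming probability.*

*(a) Each good cell contains $(1+o(1))\rho$ rows and $(1+o(1))\rho$ columns. Also $\sum_{v\text{ bad}}(1+\sum_ua_{uv})\le V\rho^{-10}$.*

*(b) If $f$ and its derivatives up to order $d$ are $\tilde O(1)$, then for every good $v$,*
$$\sum_ua_{uv}f(u)=(\varphi_\Sigma*f)(v)+\tilde O(\delta^{1/2}).$$
*In particular, $\xi_v=\tilde O(\delta^{1/2})$.*

*(c) For $k=\tilde O(1)$, we have $\operatorname{tr}(w^{\mathsf T}w)^k=Nk^{-d/2}+\tilde O(V\delta^{1/2})$.*

*(d) We have $|a|=n+Q+E+o(V)$. On the good vertices $\theta_v=\tilde O(\delta^{1/2})$, and each of*
$$-\xi^{\mathsf T}\theta,\qquad\theta^{\mathsf T}(I+B)\theta,\qquad\sum_{uv}w_{uv}(\theta_u+\theta_v)^2$$
*equals $2E+o(V)$.*

The next three propositions also hold with overwhelming probability. Let $b$ minimize $\mathrm{KL}(b\|a)$ over doubly stochastic matrices, and call the minimum $E_0$.

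**Proposition 12 (Cost of scaling).** $E_0\le E+o(V)$.

The proof is in Appendix D.

### 5.2 Lower Bound

**Proposition 13 (Lower bound).** $\mathcal F(a,0)\ge-E_0+\frac12\zeta_dN-o(V)$.

*Proof.* We have $\mathcal F(a,0)\ge D(b)-E_0$. Fix $t\in(0,1)$, extend $w$ by zero to all vertices, and let $w_t=(1-t)\min(b,w)$. Choose $z_v\ge t$ so that $z_v+\sum_u(w_t)_{uv}=1$.

Proposition 10 applies to $(w_t,z)$, with zero excess vector, $\varepsilon=C\delta^{1/2}$ and $\ell=O(\Lambda/t)$. The resulting marginals $\beta$ satisfy $\beta\le b$. Hence Proposition 9(a) gives
$$D(b)\ge D(\beta)\ge\mathcal F(w_t,z)=\mathcal L(w_t)+o(V).$$

Since $(\sqrt b-\sqrt a)^2\le\mathrm{kl}(b\|a)$ entrywise, Cauchy–Schwarz and Proposition 12 give
$$|w-\min(b,w)|\le|a-b|\le\sqrt{2(|a|+n)E_0}=O(n\delta^{1/2}).$$
For fixed $k$, the entries of $B^{2k-1}$ are $O(\delta)$. Replacing $w$ by $\min(b,w)$ therefore changes $\operatorname{tr}(w^{\mathsf T}w)^k$ by $O(n\delta^{3/2})=o(V)$. By Lemma 11(c), for every fixed $k_0$,
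$$\mathcal L(w_t)\ge\frac N2\sum_{k\le k_0}(1-t)^{2k}k^{-1-d/2}-o(V).$$
Let $k_0\to\infty$ and $t\to0$. ∎

### 5.3 Upper Bound

**Proposition 14 (Upper bound).** $\mathcal F(a,0)\le-E+\frac12\zeta_dN+o(V)$.

*Proof.* **Step 1: delete the bad vertices.** Put $z_v=\delta^2+\sum_{u\text{ bad}}a_{uv}$ for good $v$, and let $n_{\rm bad}$ be the number of bad vertices. A perfect matching consists of edges that meet bad vertices, together with a matching of the good vertices that misses at most $n_{\rm bad}$ of them. Thus
$$\operatorname{perm}(a)\le\delta^{-2n_{\rm bad}}\prod_{u\text{ bad}}\Big(1+\sum_va_{uv}\Big)\,Z(w,z).$$
By (6) and Lemma 11(a), $\mathcal F(a,0)\le\mathcal F(w,z)+o(V)$.

**Step 2: an a priori bound.** Let $\beta$ attain $\mathcal F(w,z)$, and write $\mathcal I=\mathrm{KL}(\beta\|w)$. Since $\mathcal F(a,0)\ge-E_0\ge-CV$, we have $\mathcal I\le D(\beta)+CV$.

Every good column has weight at least $c$ within its own cell. Proposition 9(b), with $\sigma=\beta/2$ and $\alpha=w/2$, gives
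$$D(\beta)-D(\beta/2)\le\mathcal I/2+CV\Lambda.$$
Any entry with $\beta_{uv}>e^5w_{uv}$ is at most $\mathrm{kl}(\beta_{uv}\|w_{uv})/4$. So Proposition 9(c) gives $D(\beta/2)\le\mathcal I/4+CV$. Together these inequalities yield $\mathcal I\le CV\Lambda$.

**Step 3: open sparse sinks.** Call a cell a *sink* if its lower corner lies in $R\mathbb Z^d$. Let a superscript $\circ$ denote restriction to edges with both ends in the same sink. Let $s$ be a negative power of $\Lambda$, so small that $s\Lambda=o(1)$ and $s\theta_v^2=o(\delta)$ uniformly over good $v$. Set
$$w'=w-sw^\circ,\qquad z'=z+sB^\circ\mathbf 1,\qquad\beta'=\beta-s\beta^\circ.$$
Homogeneity and subadditivity give
$$\mathrm{KL}(\beta'\|w')\le\mathcal I,\qquad\mathrm{KL}(m'\|z')\le\mathrm{KL}(m\|z)+2s\mathcal I.$$
Good sinks contain $O(n/R^d)$ rows. Proposition 9(b), with $\sigma=s\beta^\circ$ and $\alpha=sw^\circ$, gives $D(\beta)-D(\beta')\le s\mathcal I+CV\Lambda/R^d$. Hence
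$$\mathcal F(w,z)\le\mathcal F(w',z')+3s\mathcal I+CV\Lambda/R^d=\mathcal F(w',z')+o(V).$$

**Step 4: the sinks absorb long walks.** Take a smooth $R$-periodic function $\psi\ge0$ of mean one, formed from a multiple of a fixed bump in each sink. Solve $f-\varphi_\Sigma*f=1-\psi$ by Fourier series, with $f$ of mean zero. The nonzero multipliers are at least $cR^{-2}$, so $f$ and its derivatives are $\tilde O(1)$.

Choose $A=\tilde O(1)$ with $A\ge2\max|f|$ and with $sA$ at least a large multiple of $\max\psi$. Put $\hat f=f+A$. At each good vertex in a sink we removed weight at least $cs$. If $B'$ is the adjacency matrix of $w'$, Lemma 11(b) therefore gives
$$(B'\hat f)_v\le\sum_ua_{uv}\hat f(u)-\psi(v)=\hat f(v)-1+\tilde O(\delta^{1/2})\le\Big(1-\frac1{3A}\Big)\hat f(v).$$
It follows that $B'^{\,\ell}\mathbf 1\le\delta^5$ entrywise for some $\ell=\tilde O(1)$.

**Step 5: expand.** Proposition 10 now applies to $(w',z')$ with $\varepsilon=\delta^{1/2}\Lambda^C$, and its error is $\tilde O(V\delta^{1/2})$. The excess vector is $\xi'=\xi+\delta^2\mathbf 1$.

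By Step 4, the terms of $\mathcal L(w')$ with $k>\ell$ sum to $o(V)$. The other terms are bounded by Lemma 11(c), since $w'\le w$. Thus $\mathcal L(w')\le\zeta_dN/2+o(V)$. Finally, positive definiteness, Lemma 11(d) and the choice of $s$ give
$$\tfrac12\xi'^{\mathsf T}(I+B')^{-1}\xi'\ge-\xi'^{\mathsf T}\theta-\tfrac12\theta^{\mathsf T}(I+B')\theta=E+o(V).\qquad∎$$

### 5.4 Proof of Theorem 3

Propositions 12–14 force
$$E_0=E+o(V),\qquad\mathcal F(a,0)=-E+\tfrac12\zeta_dN+o(V).$$
By (6), $\log\operatorname{perm}(a)=|a|-2n+\mathcal F(a,0)$. Lemma 11(d) now gives (1).

For (2), put $\omega(t)=t+(1-t)\log(1-t)=t^2/2+O(t^3)$. Definition 2 becomes
$$\log Z^{(\gamma)}(a)=|a|-n+\gamma n-\min_\beta\Big[\mathrm{KL}(\beta\|a)+\gamma\sum_{ij}\omega(\beta_{ij})\Big].\tag{7}$$
For each fixed $\eta>0$ and large $\rho$, we claim that
$$|\omega(t)-\omega(a_{ij})|\le\eta\,\mathrm{kl}(t\|a_{ij})+C_\eta a_{ij}^3\qquad(0\le t\le1).$$
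Let $A=e^{1+1/\eta}$. If $t\ge Aa_{ij}$, the left side is at most $t\le\eta\,\mathrm{kl}(t\|a_{ij})$. Otherwise it is at most $2Aa_{ij}|t-a_{ij}|$, while $\mathrm{kl}(t\|a_{ij})\ge(t-a_{ij})^2/(2Aa_{ij})$. The arithmetic-geometric mean inequality then proves the claim.

By Lemma 11, $\sum a_{ij}^3=o(V)$ and $\sum\omega(a_{ij})=N/2+o(V)$. For small $\eta$, the minimum in (7) thus lies between the two values $(1\pm\eta|\gamma|)E_0+\gamma N/2+o(V)$. Letting $\eta\to0$ gives (2), uniformly for bounded $\gamma$.

It remains to obtain uniformity in $(\lambda,\Sigma)$. If $(\lambda',\Sigma')$ is within $\tau=\rho^{-2}$ of $(\lambda,\Sigma)$, comparing Gaussian exponents gives the entrywise bounds
$$e^{-C\tau}p\big(\lambda,(1-C'\tau)\Sigma\big)\le p(\lambda',\Sigma')\le e^{C\tau}p\big(\lambda,(1+C'\tau)\Sigma\big).$$
Both $\operatorname{perm}$ and $Z^{(\gamma)}$ are monotone and homogeneous of degree $n$, and $n\tau=o(V)$. The functions $N/V$ and $Q/V$ are equicontinuous. So it suffices to control $\rho^{O(1)}$ parameter values, and a union bound does this. ∎

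## 6. Conclusions and Path Forward

At high density, the whole error of BP for the flow ensemble is, to leading order, a universal multiple of the one loop term that BP retains. The main consequences are:

- The log-likelihood and all of its fractional approximations have the explicit forms (1) and (2).
- No $\gamma\in[-1,1]$ learns the diffusion tensor consistently, although each learns the advection.
- The value $\gamma=-\zeta(1+d/2)$ removes the bias, and so does the extrapolation (3) from two convex programs.

Several questions are not settled here:

- Is the corrected estimator statistically efficient? This needs a much smaller error than $o(V)$.
- Can condition (B) be removed when the advection is unknown and $d\ge2$?
- Is the same parameter exact for compressible flows and for spatially varying diffusion?

## Appendix A. Bounds on the Excess Entropy

We prove Proposition 9. Interpolation in the density of a matching, combined with the correlation inequality of Heilmann and Lieb (1972), was used by Csikvári (2017) and by Dong and Jain (2026). Here we interpolate in individual edge marginals.

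The function $H$ is concave and upper semicontinuous on a polytope, and hence continuous. By mixing with an interior point, it suffices to argue in the interior. There the entropy maximizer is a monomer-dimer measure with $z=\mathbf 1$ and some edge weights $w$, and $\partial H/\partial\beta_{uv}=-\log w_{uv}$. This is standard exponential family duality (Wainwright and Jordan, 2008, Chapter 3).

Since $\beta_{uv}=w_{uv}\,\mathbb P(u,v\text{ unmatched})$, we obtain
$$\frac{\partial D}{\partial\beta_{uv}}=\log(1+r_{uv}),\qquad 1+r_{uv}=\frac{\mathbb P(u,v\text{ unmatched})}{m_um_v}.$$
For every row $u$,
$$r_{uv}\ge0,\qquad\sum_{\text{columns }v}m_vr_{uv}\le1.\tag{8}$$

These facts are known (Heilmann and Lieb, 1972; see also Kudria et al., 2026), and the proof is short. Let $\mathcal M$ and $\mathcal M'$ be independent Gibbs matchings of the graph without $u$ and of the whole graph. Then $m_vr_{uv}$ is the probability that $\mathcal M$ misses $v$, minus the probability that $\mathcal M'$ does.

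The component of $u$ in $\mathcal M\cup\mathcal M'$ is a path, possibly trivial. Given this path, the two matchings have the same law outside it. A column on the path is matched in $\mathcal M'$, and it is missed by $\mathcal M$ exactly when it is the endpoint. Thus $m_vr_{uv}$ is the probability that the path ends at $v$. This proves (8), and with it part (a).

For (b), assume that the divergence is finite. Rescale each column of $\alpha$ to have the same sum $\sigma_v$ as in $\sigma$. This does not increase the divergence, and it gives $\alpha_{uv}\le\varepsilon\sigma_v$. At the point $\beta-t\sigma$ we have $m_v\ge t\sigma_v$, so (8) gives $\sum_v\alpha_{uv}r_{uv}\le\varepsilon/t$.

Put $\tau=\min(1,t/\varepsilon)$. Using $\log(1+r)\le\log(1/\tau)+\log(1+\tau r)$ and then (5), we get
$$\sum_{uv}\sigma_{uv}\log(1+r_{uv})\le\mathrm{KL}(\sigma\|\alpha)+k\Big(\log\frac1\tau+\frac{\tau\varepsilon}t\Big).$$
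Integration over $t\in[0,1]$ proves (b).

For (c), note that $m_v\ge1/2$ at $t\beta$ when $t\le1/2$. Hence $\sum_vr_{uv}\le2$ there. Integrate the bound $\frac{d}{dt}D(t\beta)\le\sum\beta_{uv}r_{uv}$ over $[0,1/2]$. ∎

## Appendix B. The Gaussian Expansion

We prove Proposition 10 using the vertex deletion recursion (Godsil, 1981; Bayati et al., 2007). Let $Z_S$ be the partition function with the vertex set $S$ deleted, and let $\pi_v(S)=Z_{S\cup v}/Z_S$. Then
$$\frac1{\pi_v(S)}=z_v+\sum_{u\notin S}w_{uv}\,\pi_u(S\cup v).\tag{9}$$

**The ratios are close to one.** For sets $S$ of at most $3\ell$ vertices, the total weight $s_v=z_v+\sum_{u\notin S}w_{uv}$ lies in $[1-2\varepsilon,1+\varepsilon]$. Cauchy–Schwarz applied to (9) gives
$$\pi_v(S)\le s_v^{-2}\Big(z_v+\sum_{u\notin S}\frac{w_{uv}}{\pi_u(S\cup v)}\Big).$$
Therefore $e_v(S)=\max(\pi_v(S),1/\pi_v(S))-1$ satisfies
$$e_v(S)\le3\varepsilon+(1+5\varepsilon)\sum_{u\notin S}w_{uv}\,e_u(S\cup v).$$
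Also $e_v(S)\le2\varepsilon^{-5}$ for all $S$, by (9). Iterating $\ell$ times and using $B^\ell\mathbf 1\le\varepsilon^9$, we find that $\pi_v(S)=1+O(\ell\varepsilon)$ whenever $S$ has at most $2\ell$ vertices. The marginal of the edge $uv$ is $w_{uv}\pi_v(\emptyset)\pi_u(\{v\})$, so the first assertion follows.

**The effect of one deletion.** Fix $v$, and let $\Delta_u(S)=\pi_u(S\cup v)-\pi_u(S)$ for $u\ne v$. Subtracting two instances of (9) gives
$$\Delta_u(S)=\pi_u(S)\pi_u(S\cup v)\Big[w_{uv}\pi_v(S\cup u)-\sum_{y\notin S\cup\{u,v\}}w_{uy}\Delta_y(S\cup u)\Big].$$
Iterate this $\ell$ times from $S=\emptyset$. Each self-avoiding path from $u$ to $v$ of length $k\le\ell$ contributes its weight times $(-1)^{k-1}(1+O(\ell^2\varepsilon))$. The remainder is $O(\varepsilon^9)$.

For $1\le k\le\ell$, all entries of $B^k$ are $O(\varepsilon^2)$. Cutting out a closed subwalk shows that the walks from $u$ to $v$ of length $k$ that repeat a vertex have total weight $O(k^2\varepsilon^4)$. Walks longer than $\ell$ have total weight $O(\ell\varepsilon^9)$. Consequently
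$$\Delta_u(\emptyset)=-[(I+B)^{-1}]_{uv}+O(\ell^3\varepsilon^3)=O(\ell\varepsilon^2).\tag{10}$$

Write $\pi=(\pi_v(\emptyset))_v$. Substituting (10) in (9) gives $(I+B)(\pi-\mathbf 1)=-\xi+O(\ell^2\varepsilon^2)$. The inverse of $I+B$ has norm $O(\ell)$ with respect to the maximum norm. Thus, entrywise,
$$\pi-\mathbf 1=-(I+B)^{-1}\xi+O(\ell^3\varepsilon^2).\tag{11}$$

**Interpolation.** Let $Z(t)=Z(tw,\,z+(1-t)B\mathbf 1)$ for $0\le t\le1$. The hypotheses hold throughout, with the same $\xi$. By (10) and (11),
$$\begin{aligned}\frac d{dt}\log Z(t)&=\sum_{uv}w_{uv}\big[\pi_v\,\pi_u(\{v\})-\pi_u-\pi_v\big]\\&=-|w|+\tfrac12\xi^{\mathsf T}B(I+tB)^{-2}\xi-\tfrac12\operatorname{tr}B(I+tB)^{-1}+O(n\ell^4\varepsilon^3).\end{aligned}$$
Integrate from $\log Z(0)=\sum_v(\xi_v-\xi_v^2/2)+O(n\varepsilon^3)$. This gives
$$\log Z(w,z)=\sum_v\xi_v-|w|-\tfrac12\xi^{\mathsf T}(I+B)^{-1}\xi-\tfrac12\log\det(I+B)+O(n\ell^4\varepsilon^3).$$
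Finally, $-\frac12\log\det(I+B)=\mathcal L(w)$, and $\sum_v\xi_v-|w|=|w|+|z|-\#\{\text{vertices}\}$. Comparison with (6) completes the proof. ∎

## Appendix C. Sampling Estimates

### C.1 Definitions

Let $\mu$ and $\nu$ be the counting measures of the $X_i$ and of the $Y_i$, each minus $\rho$ times Lebesgue measure.

Multiply $\varphi_\Sigma$ by a smooth even cutoff that equals one for $|x|\le\Lambda/2$ and zero for $|x|\ge\Lambda$, and normalize. Call the result $\tilde\varphi$, and let $K$ be convolution with it. Truncation and periodization cause errors smaller than any power of $\delta$, which we absorb without comment.

Let $M=2\lceil\Lambda^8\rceil$, and let $\varphi^\star$ be the kernel of $K^{M+1}$. Then $\varphi^\star\le2\varphi_{(M+1)\Sigma}\le C\Lambda^{-4}$. On pairs of functions define $\mathcal K(f_1,f_2)=(Kf_2,Kf_1)$, and put
$$\bar\xi=\delta(K\nu,K\mu),\qquad\theta=(\theta_1,\theta_2)=-\sum_{j<M}(-\mathcal K)^j\bar\xi.$$
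Then
$$\bar\xi+(I+\mathcal K)\theta=\delta\,(K^{M+1}\nu,\,K^{M+1}\mu).\tag{12}$$
The number $\theta_v$ is $\theta_1(X_i)$ at row $i$ and $\theta_2(Y_j)$ at column $j$. We also need the smoothed particle current
$$J(x)=\sum_iU_i\int_0^1\varphi^\star(x-X_i-tU_i)\,dt.$$

A cell $q$ is *good* if the following hold, where $t(q')=\Lambda+\operatorname{dist}(q,q')/2$.

- **(G1)** For every cell $q'$ and every axis-parallel box $A\subset q'$, both $|\mu(A)|$ and $|\nu(A)|$ are at most $t(q')\sqrt\rho$.
- **(G2)** For every cell $q'$, all particles with $X_i\in q'$ have $|U_i|\le t(q')$.
- **(G3)** On $q$, the quantities $|K^{M+1}\mu|$, $|K^{M+1}\nu|$ and $|J-\mathbb EJ|$ are at most $\sqrt\rho/\Lambda$.

We use two deterministic consequences. First, by (G2), a particle whose segment $X_i+[0,1]U_i$ comes within distance $r$ of a good cell has $|U_i|\le r+2\Lambda$. Second, integration by parts in each coordinate (the Koksma–Hlawka inequality) and (G1) give
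$$\Big|\int_{q'}\psi\,d\mu\Big|+\Big|\int_{q'}\psi\,d\nu\Big|\le C\,t(q')\sqrt\rho\,\|\psi\|_{C^d(q')}.\tag{13}$$
Here $\psi$ may depend on the sample. In particular, within distance $r$ of a good cell, $\bar\xi$, $\theta$ and their derivatives of bounded order are $(1+r)\tilde O(\delta^{1/2})$.

### C.2 Bad Cells Are Rare

Each cell is good with overwhelming probability. For (G1), apply Bernstein's inequality to boxes with corners on a grid of mesh about $\delta$. For $t=t(q')$, the failure probability at $q'$ is at most $\rho^{C}e^{-c\min(t^2,\,t\sqrt\rho)}$. Gaussian tails give the bound $C\rho e^{-ct^2}$ for (G2). Summed over $q'$, both bounds are smaller than any power of $\delta$.

For (G3), fix a point $x$. Each field is a centered sum of independent terms $T_i$, and these satisfy
$$\sum_i\mathbb E|T_i|^k\le C^kk!\,\rho\Lambda^{-4}\qquad(k\ge2).$$
Indeed, bound all but one factor of $\varphi^\star$ by its supremum, and integrate the last factor over the uniform point $X_i$. For $J$, use also that $|U_i-W_i|\le C$ and that $W_i$ is independent of $X_i$. Bernstein's inequality bounds the probability of exceeding $\sqrt\rho/(2\Lambda)$ by $Ce^{-c\Lambda^2}$. Under (G1) and (G2) the fields have gradient $\tilde O(\rho)$ on $q$, so a grid of mesh $\delta$ suffices.

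In case (B), a union bound shows that all cells are good. In general, call a cell *exceptional* if it lies within distance $3\rho$ of a bad cell. A given cell is still nonexceptional with overwhelming probability. Cauchy–Schwarz and Markov's inequality then give, with overwhelming probability,
$$\sum_{q\text{ exceptional}}|T_q|\le V\rho^{-10}\tag{14}$$
for any random variables with $\max_q\mathbb ET_q^2\le\rho^{C}$. This applies to the following quantities attached to a cell:

- the number of its vertices, and the sum of their row or column sums in $a$;
- the sum of $|U_i|^2$ over its rows;
- the integral over it of $\rho(|\bar\xi|^2+|\theta|^2+|\mathcal K\theta|^2)$.

### C.3 Proof of Lemma 11

Part (a) follows from (G1) and (14). Part (b) follows by summing (13) over cells.

For (c), let $u,v$ be good vertices whose sides allow a walk of length $j=\tilde O(1)$. We claim that
$$(B^j)_{uv}\le\delta\bar\varphi_{j\Sigma}(v-u)+\tilde O(\delta^{3/2}),$$
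and that equality holds, with the same error, if $v$ is at distance at least $j\Lambda$ from all bad cells.

This is exact for $j=1$. For the induction step, write $(B^{j+1})_{uv}=\sum_y(B^j)_{uy}w_{yv}$. Extend the sum to bad $y$, and apply (b) to $\bar\varphi_{j\Sigma}(\cdot-u)$, whose derivatives are bounded uniformly in $j$. For the equality, only $y$ within distance $\Lambda$ of $v$ matter. Each step multiplies the error by $1+\tilde O(\delta^{1/2})$ and adds $\tilde O(\delta^{3/2})$, which proves the claim. Now sum $(B^{2k})_{vv}$ over the good columns, and use (14) and $V\varphi_{2k\Sigma}(0)=Nk^{-d/2}$.

For (d) we use the inequality of Talagrand (1996) in the following form. Let $T_i$ be independent centered vectors in a separable Hilbert space, with $\|T_i\|\le C$ and $\sum_i\mathbb E\langle T_i,\psi\rangle^2\le\sigma^2$ for all unit vectors $\psi$. Then $S=\|\sum_iT_i\|$ satisfies
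$$\mathbb P(|S-\mathbb ES|>t)\le C\exp\Big(-\frac{ct^2}{\sigma^2+\mathbb ES+t}\Big).$$

Apply this in $L^2(\mathbb T)$ to sums and differences of convolutions of $\mu$ and $\nu$ with bounded probability densities. Here $\sigma^2=O(\rho)$ and $\mathbb ES=O(\sqrt n)$. Taking $t=\Lambda(\sqrt\rho+n^{1/4})$ and using $V\ge\rho^{1/C_0}$, we get $S^2=\mathbb ES^2+O(n\rho^{-c})$ with overwhelming probability. By polarization, for $2\le j\le2M+1$,
$$\delta\langle\mu,K^j\mu\rangle=V\varphi_{j\Sigma}(0)+O(V\rho^{-c}),\qquad\delta\langle\mu,K^j\nu\rangle=V\,\mathbb E\varphi_{j\Sigma}(U)+O(V\rho^{-c}),$$
and $\delta\langle\nu,K^j\nu\rangle$ obeys the first formula. Using the kernel $\varphi_{\Sigma/2}$ in the same way gives
$$|a|-n=\delta\langle\mu,\varphi_\Sigma*\nu\rangle=V\,\mathbb E\varphi_\Sigma(U)+o(V)=Q+E+o(V).$$

Let $E_r=\rho\sum_{j<r}(-1)^j\langle\bar\xi,\mathcal K^j\bar\xi\rangle$. The terms $j=2k-2$ and $j=2k-1$ together give twice the $k$-th term of $E$, up to $O(V\rho^{-c})$. Hence $E_M$ and $E_{2M}$ both equal $2E+o(V)$. The definition of $\theta$ and (12) give
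$$-\rho\langle\bar\xi,\theta\rangle=E_M,\qquad\rho\langle\theta,(I+\mathcal K)\theta\rangle=2E_M-E_{2M}.$$

On nonexceptional cells, (13) gives $B\theta=\mathcal K\theta+\tilde O(\delta)$ and $\xi=\bar\xi+\tilde O(\delta)$. It also converts these integrals into sums over vertices, with error $\tilde O(\delta^{1/2})$ per cell. Exceptional cells are negligible by (14). This evaluates the first two expressions in (d). The third differs from the second by $\sum_v((B\mathbf 1)_v-1)\theta_v^2=o(V)$. ∎

## Appendix D. The Cost of Scaling

We prove Proposition 12. The field $\theta$ nearly solves the linearized scaling equations, in the spirit of the treatment of random matching by Ambrosio et al. (2019). We must show that the residual is harmless at every length scale, and also near bad cells.

**Step 1: duality.** The minimizer is a Sinkhorn scaling $b_{ij}=a_{ij}e^{g_{ij}}$, with $g_{ij}=f_i-f'_j$. Thus $E_0=\sum_ig_{ii}-\sum_{ij}a_{ij}(e^{g_{ij}}-1)$. By (5), it suffices to find a matrix $b'\ge0$, not necessarily doubly stochastic, such that
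$$\sum_ig_{ii}\le\sum_{ij}b'_{ij}g_{ij},\qquad\mathrm{KL}(b'\|a)\le E+o(V).\tag{15}$$

Take a smooth $\chi:\mathbb T\to[0,1]$ that vanishes on the bad cells, equals one at distance at least $2\rho$ from them, and has derivatives $O(\delta)$. If there are no bad cells, take $\chi\equiv1$. Put $\chi_i=\chi(X_i)$ and
$$b^0_{ij}=\chi_i\,\delta\tilde\varphi(Y_j-X_i)\big(1+\theta_1(X_i)+\theta_2(Y_j)\big)\ge0.$$
Define
$$\Xi(f,f')=\sum_{ij}b^0_{ij}g_{ij}-\sum_i\chi_ig_{ii}=\sum_ie_if_i-\sum_je'_jf'_j,$$
where $e_i=\sum_jb^0_{ij}-\chi_i$ and $e'_j=\sum_ib^0_{ij}-\chi_j$. By (12), (13) and (G2),
$$e_i=\delta(\chi K^{M+1}\nu)(X_i)+\tilde O(\delta),\qquad e'_j=\delta(\chi K^{M+1}\mu)(Y_j)+\tilde O(\delta).$$
By (G3), both are $O(\eta)$, where $\eta=\delta^{1/2}/\Lambda$. They vanish at vertices farther than $\Lambda$ from every good cell.

**Step 2: smoothing the potentials.** Let $\mathcal Q$ be the set of cells within distance $10M\Lambda$ of a good cell. By (G1), these cells and their neighbors contain $(1+o(1))\rho$ vertices of each kind. For $q\in\mathcal Q$ put
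$$G_q=\delta^2\sum|g_{ij}|,$$
where the sum is over pairs with $X_i$ and $Y_j$ in $q$ or in adjacent cells. Let $G=\sum_{q\in\mathcal Q}G_q$, and let $\mathcal P$ be the set of pairs that occur.

Interpolate the cell averages of $f_i$ (taken as zero on empty cells) by a smooth partition of unity. Use translates of one function, each supported in a cell and its neighbors. Call the interpolant $F$. Averaging $g_{ij}$ over $i$, over $j$, or over both shows that on each $q\in\mathcal Q$ the derivatives of $F$ of bounded positive order are $O(G_q)$, and that
$$\sum_{X_i\in q}|f_i-F(X_i)|+\sum_{Y_j\in q}|f'_j-F(Y_j)|\le C\rho G_q.$$
Consequently $|\Xi(f,f')-\Xi(F,F)|\le C\eta\rho G$.

**Step 3: the smooth part is a current.** Write $\simeq$ for equality up to $\tilde O(G)$. All the evaluations of $F$ in this step take place in $\mathcal Q$. The first sum in $\Xi(F,F)$ equals
$$\delta\iint\chi(x)\tilde\varphi(x-y)\big(F(x)-F(y)\big)\big(1+\theta_1(x)+\theta_2(y)\big)\,(\rho\,dx+\mu(dx))(\rho\,dy+\nu(dy)).$$

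Expand the product. By (13), each factor $\mu/\rho$, $\nu/\rho$, $\theta_1$ or $\theta_2$ gains $\tilde O(\delta^{1/2})$. So the terms with at least two such factors are $\simeq0$. In the other terms we may exchange $\chi(x)$ and $\chi(y)$, since they differ by $\tilde O(\delta)$. The term with no such factor is then $\simeq0$ by antisymmetry.

Put $\psi=\chi\cdot(F-KF)$. Since $\rho(\theta_1-\theta_2)=\sum_{j=1}^MK^j(\mu-\nu)$, what remains is
$$\big\langle\mu-\nu+\rho(\theta_1-\theta_2),\,\psi\big\rangle=\Big\langle\mu-\nu,\,\sum_{j=0}^MK^j\psi\Big\rangle\simeq\big\langle\mu-\nu,\,\chi\cdot(F-K^{M+1}F)\big\rangle.$$
In the last step we moved $\chi$ through convolutions of range $\tilde O(1)$ and telescoped. This costs a factor $\tilde O(\delta)$ at each of $O(\rho)$ points per cell.

Now $\langle\mu-\nu,\Psi\rangle=\sum_i(\Psi(X_i)-\Psi(Y_i))$ for every $\Psi$. By (G2) we may replace $\chi(Y_i)$ by $\chi_i$. Subtracting the second sum in $\Xi(F,F)$ leaves
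$$\Xi(F,F)\simeq\sum_i\chi_i\big(K^{M+1}F(Y_i)-K^{M+1}F(X_i)\big)\simeq\int\chi\,\nabla F\cdot J.$$

The mean current contributes nothing to this integral. In case (A), $\mathbb EJ=0$. In case (B), $\chi\equiv1$, and $\mathbb EJ$ is divergence-free because $X_i$ and $Y_i$ have the same law. Hence (G3) bounds the integral by $CG\sqrt\rho/\Lambda=C\eta\rho G$. Together with Step 2, this gives
$$\sum_ig_{ii}\le\sum_{ij}b^0_{ij}g_{ij}+\sum_i(1-\chi_i)g_{ii}+C_1\eta\delta\sum_{(i,j)\in\mathcal P}|g_{ij}|\tag{16}$$
for a constant $C_1$.

**Step 4: absorbing the error.** Start from $b^0+\operatorname{diag}(1-\chi_i)$. For each $(i,j)\in\mathcal P$, make one of the following changes, each by the amount $C_1\eta\delta$.

- If $g_{ij}\ge0$, increase the entry $(i,j)$.
- If $g_{ij}<0$ and $\chi_i\ge1/2$, decrease the entry $(i,j)$. This is possible because $b^0_{ij}\ge c\delta$.
- If $g_{ij}<0$ and $\chi_i<1/2$, use the identity $|g_{ij}|=g_{ji}-g_{ii}-g_{jj}$. Increase the entry $(j,i)$, and decrease the entries $(i,i)$ and $(j,j)$.

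In the last case, (G2) gives $\chi_j<3/4$. Both diagonal entries therefore start at $1/4$ or more, and each loses only $O(\eta)$ in total. The resulting matrix $b'$ is nonnegative, and (16) is the first inequality of (15).

In rows with $\chi_i=1$, we have
$$b'_{ij}=\delta\tilde\varphi(Y_j-X_i)\big(1+\theta_1(X_i)+\theta_2(Y_j)+O(\eta)\big),$$
and the nonzero entries join good vertices. We have $\mathrm{kl}(a(1+t)\|a)=(\frac12+O(t))\,at^2$ and $n\eta^2=o(V)$. By Lemma 11(d) and Cauchy–Schwarz, these rows contribute at most $E+o(V)$ to the divergence.

Every other row lies in an exceptional cell and has sum $O(1)$ in $b'$. Its nonzero entries are either diagonal or join points at distance $\tilde O(1)$. Such a row contributes at most $\sum_ja_{ij}+\tilde O(1)+C|U_i|^2$. By (14), these contributions sum to $o(V)$. This proves (15). ∎

## References

- L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.
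- N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. *FOCS*, 2019. arXiv:1811.02933.
- M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali. Simple deterministic approximation algorithms for counting matchings. *STOC*, 2007.
- M. Chertkov, L. Kroc and M. Vergassola. Belief propagation and beyond for particle tracking. arXiv:0806.1199, 2008.
- M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola and L. Zdeborová. Inference in particle tracking experiments by passing messages between images. *PNAS* 107, 2010.
- M. Chertkov and A. B. Yedidia. Approximating the permanent with fractional belief propagation. *JMLR* 14, 2013. arXiv:1108.0065.
- P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *J. Eur. Math. Soc.* 19, 2017.
- D. Dong and V. Jain. A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049, 2026.
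- Z. Fan, T. L. H. Wee and K. Y. Yang. Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.
- R. P. Feynman. Atomic theory of the $\lambda$ transition in helium. *Phys. Rev.* 91, 1953.
- C. D. Godsil. Matchings and walks in graphs. *J. Graph Theory* 5, 1981.
- L. Gurvits. Unharnessing the power of Schrijver's permanental inequality. arXiv preprint, 2011.
- Z. Harchaoui, L. Liu and S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. arXiv:2011.08963, 2020.
- O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
- M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.
- S. Kudria, J. Luo and M. Majid. Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516, 2026.
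- P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* 84, 2014. arXiv:1205.5723.
- M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126, 1996.
- P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inform. Theory* 59, 2013.
- M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1, 2008.
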